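# On the Stability of the Auxiliary Principle with a Nonsymmetric Operator: Doubly Exponential Upper and Lower Bounds in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahdioui and Chadli solve mixed equilibrium problems by an auxiliary principle whose linear operator is strongly positive but need not be symmetric. We determine the cost of this freedom for convex minimization in dimension $d$. Fix a bound $\kappa>0$ on the skew part of the operator relative to its symmetric part, and fix any nonsummable sequence of parameters. For large $d$, the largest factor by which the iterates can move away from a minimizer is $\exp(\exp(\Theta(d^2)))$, with implied constants depending only on $\kappa$. The best constant in the usual rate for the function values has the same form. For a symmetric operator both quantities are at most $1$. When the parameters increase to infinity, the lower bound on the distance also holds for data satisfying every hypothesis of the Mahdioui–Chadli convergence theorem.

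## 1. Introduction and the Problem Statement

Let $X$ be a real vector space of finite dimension $d$, and let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The simplest mixed equilibrium problem is

$$\text{find } z\in X \text{ such that } f(y)\ge f(z)\quad\forall y\in X. \tag{1.1}$$

The auxiliary principle, see Cohen [1], replaces such a problem by a sequence of regularized ones. In the version of Mahdioui and Chadli [2, Algorithm 3.4], the regularization is any strongly positive linear operator. Their convergence theorem [2, Theorem 3.5] needs no symmetry, because it assumes strong monotonicity and lets the parameters tend to infinity. Its estimates degenerate as the constant of strong monotonicity tends to zero. We ask which estimates hold independently of that constant.

Let $T$ be the adjoint of the auxiliary operator of [2]. Give $X$ the inner product $\langle\cdot,\cdot\rangle$ and the norm $|\cdot|$ defined by the symmetric part of $T$. Then $X=\mathbb R^d$ and

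$$T=I+S,\qquad S^*=-S,\qquad \|S\|\le\kappa, \tag{1.2}$$

where $\kappa$ measures the asymmetry. For parameters $\rho_n>0$, the algorithm applied to (1.1) is

$$T(x_{n-1}-x_n)\in\rho_n\,\partial f(x_n),\qquad n\ge1. \tag{1.3}$$

Each step has a unique solution, since $T+\rho_n\partial f$ is maximal and strongly monotone. Put $\theta_n=\rho_1+\dots+\rho_n$. For a fixed sequence $(\rho_n)$, let $R(d,\kappa)$ and $\Gamma(d,\kappa)$ be the least constants such that

$$|x_n-z|\le R\,|x_0-z|,\qquad f(x_n)-f(z)\le\Gamma\,\frac{|x_0-z|^2}{\theta_n} \tag{1.4}$$

for all $T$ as in (1.2), all $f$, all minimizers $z$, all $x_0$ and all $n\ge1$. We prove that if $\kappa>0$ and $\sum\rho_n=\infty$, then for all large $d$

$$\exp\exp(c_\kappa d^2)\ \le\ R(d,\kappa),\ \Gamma(d,\kappa)\ \le\ \exp\exp(C_\kappa d^2), \tag{1.5}$$

with positive constants depending only on $\kappa$.

Published convergence results for nonsymmetric auxiliary operators usually add a hypothesis or change the method. Renaud and Cohen [3] assume a relation between the operator of the problem and the nonsymmetric part. Bùi and Combettes [4] and Giselsson [5] add a projection step.

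The closest geometric results concern steepest descent curves and self-contracted curves, whose length is bounded in terms of their diameter and the dimension [6–8]. Daniilidis, Deville and Durand-Cartagena [9] extend this to a metric relaxation of size less than $1/d$. They also use helices to show that a looser cone condition allows infinite length in $\mathbb R^3$. We know of no published estimate for the growth in $d$ of the constants in (1.4) when $\kappa>0$ is fixed.

### 1.1. Some Special Cases

1. If $\kappa=0$, then (1.3) is the proximal point method. In every dimension $R\le1$ and $\Gamma\le1/2$; see Rockafellar [10] and Güler [11].
2. If $F_i\equiv0$, $N_i\equiv w_i$ and $\varphi_i(x,y)=f(y)$ in [2], then each component of Algorithm 3.4 there is (1.3), with the indicator function of $K_i$ added to $f$.
3. If instead $F_i(x,y)=\sigma\langle x-z,y-x\rangle$ with $\sigma>0$, one obtains strongly monotone problems of the kind treated in [2, Theorem 3.5]. See Corollary 3.3.

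Section 2 contains the geometric and trigonometric lemmas. Section 3 proves the two sides of (1.5). Section 4 discusses the scope of the results.

## 2. Preliminaries

Throughout, $T$ satisfies (1.2), $B$ is the closed unit ball, and $\tau=\sqrt{1+\kappa^2}$. Thus $\langle Tv,v\rangle=|v|^2$ and $\|T\|\le\tau$.

*Definition 2.1.* A *polygon* is a continuous map $x:[a,b]\to\mathbb R^d$ with finitely many affine pieces. We write $g=-T\dot x$, and statements about $g(t)$ exclude the corners.

- (i) A point $y$ is *admissible* for $x$ if $\langle g(t),y-x(t)\rangle\le0$ for all $t$.
- (ii) $x$ is a *descent polygon* if $\langle g(t),x(s)-x(t)\rangle\le0$ whenever $t\le s$.
- (iii) The *displacement* and the *loss* on $J=[s,t]\subset[a,b]$ are
$$\Delta(J)=x(t)-x(s),\qquad \ell(J)=\int_J\langle g(v),x(v)-x(t)\rangle\,dv.$$

*Remark 2.2.* The admissible points form a closed convex set. Properties (i) and (ii) are preserved by restriction, translation and dilation. We have $\int_Jg=-T\Delta(J)$. Hence, if $J=[s,t]$ is divided into consecutive intervals $J_i$ with right endpoints $b_i$, then

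$$\ell(J)=\sum_i\ell(J_i)+\sum_i\langle T\Delta(J_i),x(t)-x(b_i)\rangle. \tag{2.1}$$

The first lemma is the main step toward the upper bound. It says that a polygon whose own points are all nearly admissible has small displacement and small loss.

**Lemma 2.3.** *Let $x$ be a polygon on $J_0=[a,b]$. Let $\delta\ge0$ be bounded and measurable, with*
$$\langle g(t),x(s)-x(t)\rangle\le\delta(t)\qquad\forall s,t\in J_0.$$
*Then, with $M=\exp(320\tau^4d)$,*

$$\max\{\ell(J_0),|\Delta(J_0)|^2\}\le M\int_{J_0}\delta. \tag{2.2}$$

*Proof.* Add a constant $\delta_0>0$ to $\delta$. It will tend to zero at the end. For $J=[s,t]$ put
$$e(J)=\ell(J)+\int_J\delta,\qquad P(J)=e(J)+\kappa^2|\Delta(J)|^2.$$
The functions $\delta+\langle g,x-x(t)\rangle$ and $\delta+\langle g,x-x(s)\rangle$ are at least $\delta_0$. Their integrals over $J$ are $e(J)$ and $e(J)-|\Delta(J)|^2$, and they differ by $\langle g,\Delta(J)\rangle$. Therefore

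$$|\Delta(J)|^2\le e(J),\qquad \tau^2|\Delta(J)|^2\le P(J)\le\tau^2e(J),\qquad\int_J|\langle g,\Delta(J)\rangle|\le2P(J). \tag{2.3}$$

*Step 1: splitting an interval.* By continuity, $J$ can be split into a left part $J'$ and a right part $J''$ with $P(J')=P(J'')$. We use primes for the corresponding quantities. Put $\Xi=\Delta'-\Delta''$ and $Q=|\Delta'|^2+|\Delta''|^2$, so that $|\Delta|^2+|\Xi|^2=2Q$. By (2.1),
$$e-e'-e''=\langle T\Delta',\Delta''\rangle=\tfrac14(|\Delta|^2-|\Xi|^2)+\tfrac12\langle S\Xi,\Delta\rangle\le\tfrac38|\Delta|^2+\tfrac{\kappa^2}2|\Xi|^2.$$
Hence $P\le e'+e''+(\frac34+2\kappa^2)Q$. This gives

$$P\le2P'+\tau^2Q. \tag{2.4}$$

Since $Q\le e'+e''$, it also gives

$$P\le4P'-\tfrac14(e'+e'')\le4q^4P',\qquad q=\Big(1-\frac1{8\tau^2}\Big)^{1/4}\le1-\frac1{32\tau^2}. \tag{2.5}$$

*Step 2: a rank estimate.* Split repeatedly, and let $J_{n+1}$ be one of the two parts of $J_n$, chosen by a fair coin. Write $P_n=P(J_n)$, $\Delta_n=\Delta(J_n)$ and $u_n=\Delta_n/\sqrt{P_n}$. By (2.3), $|u_n|\le1/\tau$. We claim that

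$$\sum_{n\ge1}\mathbb E|u_n|^2\le320\tau^2d. \tag{2.6}$$

For fixed $m$, the sequence
$$Z_n=2^{n-m}\int_{J_n}|\langle g,\Delta_m\rangle|,\qquad n\ge m,$$
is a nonnegative martingale, and $Z_m\le2P_m$. Call $m$ *good* if $\sup_nZ_n\le4P_m$. By Doob's maximal inequality, $m$ is good with probability at least $1/2$, conditionally on $J_m$.

If $m$ is good and $n\ge m$, then (2.5) gives
$$|\langle Tu_n,u_m\rangle|\le4\cdot2^{m-n}\sqrt{P_m/P_n}\le4q^{2(n-m)}.$$
If $n<m$, we use only $|\langle Tu_n,u_m\rangle|\le1$.

Consider the matrix $\big(q^{m-n}\langle Tu_n,u_m\rangle\big)_{n,m}$, indexed by any finite set of good indices. Its absolute row sums are at most $5/(1-q)\le160\tau^2$, and this bounds the moduli of its eigenvalues. Its rank is at most $d$, and its trace is $\sum|u_n|^2$. Thus
$$\sum_{n\text{ good}}|u_n|^2\le160\tau^2d$$
for every outcome. Since $u_n$ is determined by $J_n$, taking expectations proves (2.6).

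*Step 3: passage to the limit.* By (2.4),
$$\log\frac{P_k}{2P_{k+1}}\le\tau^2\,\mathbb E\big(|u_{k+1}|^2\mid J_k\big).$$
Sum over $k<n$, and use (2.6) and Jensen's inequality. We get $P_0\le M\,\mathbb E(2^nP_n)$.

The last expectation is the sum of $P(J)$ over the $2^n$ intervals of generation $n$. The ratio $P(J)/|J|$ lies between two positive constants, which may depend on $x$ and $\delta$. So the two parts of each interval have comparable lengths, and the mesh tends to zero. Since $P(J)=\int_J\delta+O(|J|^2)$, the sum tends to $\int_{J_0}\delta$.

Finally, $P_0\ge e(J_0)\ge\max\{\ell(J_0),|\Delta(J_0)|^2\}$. Let $\delta_0\to0$. $\square$

For $0<\varepsilon,r\le1/2$ and a nonempty compact convex set $C\subset B$, write

$$C^+=C+\varepsilon(C-C)+rB. \tag{2.7}$$

The next lemma is a volume argument of the kind used for cutting-plane methods. What matters is that its dependence on $r$ is logarithmic.

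**Lemma 2.4.** *Let $B\supset C_0\supset\dots\supset C_m$ be nonempty compact convex sets with $C_{j-1}\not\subset\operatorname{int}C_j^+$ for $1\le j\le m$. Then*

$$m\le m^*:=2d\,(2/\varepsilon)^d\log(2/r). \tag{2.8}$$

*Proof.* Put $U_j=C_j+rB$. Take $p\in C_{j-1}\setminus\operatorname{int}C_j^+$, and a unit vector $v$ with $\langle v,p\rangle\ge\max_{C_j^+}\langle v,\cdot\rangle$. Let $[h-w,h]$ be the range of $\langle v,\cdot\rangle$ on $U_j$. The point $p'=p+rv$ lies in $U_{j-1}$, and
$$\langle v,p'\rangle\ge h+\varepsilon(w-2r)+r\ge h+\varepsilon w.$$
So the set $(1-\varepsilon/2)p'+(\varepsilon/2)U_j$ lies in $U_{j-1}$ and is disjoint from $U_j$. It follows that
$$\operatorname{vol}U_{j-1}\ge\big(1+(\varepsilon/2)^d\big)\operatorname{vol}U_j.$$
Now use $\operatorname{vol}U_0/\operatorname{vol}U_m\le(2/r)^d$ and $\log(1+t)\ge t/2$ for $0\le t\le1$. $\square$

Given $\Lambda\ge3\tau$, we use (2.7) and (2.8) with

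$$\varepsilon=\frac1{10^5d^2\tau^3M},\qquad\gamma=\frac\varepsilon\Lambda,\qquad r=\gamma^{d+1}. \tag{2.9}$$

**Lemma 2.5.** *Let $x:J_0\to B$ be a descent polygon such that*

$$\ell(J)\le\Lambda\,(\operatorname{diam}x(J))^2\quad\text{for every closed interval }J\subset J_0. \tag{2.10}$$

*Let $C\subset B$ be a nonempty compact convex set of admissible points. If $x(J_0)\subset C^+$, then $\ell(J_0)\le1$ and $|\Delta(J_0)|<1/2$.*

*Proof.* By John's theorem [12], applied in the affine hull of $C$, there are a point $c$ and a possibly degenerate ellipsoid $E$ centered at $0$ such that
$$c+E\subset C\subset c+dE.$$
By admissibility,

$$\max_{v\in E}\langle g(t),v\rangle\le\langle g(t),x(t)-c\rangle. \tag{2.11}$$

Put $Y=\int_{J_0}\langle g,x-c\rangle$. Then $0\le Y\le\ell(J_0)+4\tau$.

The ellipsoid $E$ has $d$ semiaxes. So there is $\lambda\in\{\gamma,\gamma^2,\dots,\gamma^{d+1}\}$ such that none has length in $(\lambda,\lambda/\gamma]$. Let $\Pi$ be the orthogonal projection onto the span of the semiaxes longer than $\lambda/\gamma$. From (2.11), and from $C^+\subset c+3dE+\lambda B$, we get
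$$\int_{J_0}|\Pi g|\le\frac{\gamma Y}\lambda,\qquad|(I-\Pi)(x(t)-c)|\le4d\lambda.$$

Divide $J_0$ into $N\le1+\gamma Y/\lambda^2$ intervals $J_1,\dots,J_N$ with $\int_{J_i}|\Pi g|\le\lambda$. Every vector $v$ satisfies
$$|v|^2=\langle Tv,v\rangle\le|v|\big(|\Pi Tv|+\tau|(I-\Pi)v|\big).$$
Applying this to the chords of $x(J_i)$ gives

$$\operatorname{diam}x(J_i)\le h:=9d\tau\lambda,\qquad Nh^2\le81d^2\tau^2\gamma(1+Y). \tag{2.12}$$

Let $\tilde x$ run along the chord of each $x|_{J_i}$ in unit time. On its $i$th edge, $-T\dot{\tilde x}$ equals $G_i=\int_{J_i}g$. Since $C^+$ is convex, every point of $\tilde x$ has the form
$$\tilde x(s)=y+2d\varepsilon v+rv',\qquad y\in C,\quad v\in E,\quad v'\in B.$$
Let $b_i$ be the right endpoint of $J_i$. Admissibility gives $\langle G_i,y-x(b_i)\rangle\le\ell(J_i)\le\Lambda h^2$. For $\tilde x(t)$ on the $i$th edge we have $\langle G_i,x(b_i)-\tilde x(t)\rangle\le0$. Also $r|G_i|\le\tau h^2$. Together with (2.11), these inequalities yield
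$$\langle G_i,\tilde x(s)-\tilde x(t)\rangle\le2\Lambda h^2+2d\varepsilon\int_{J_i}\langle g,x-c\rangle.$$

So Lemma 2.3 applies to $\tilde x$, with
$$D:=\int\delta=2\Lambda Nh^2+2d\varepsilon Y\le164\,d^2\tau^2\varepsilon(1+Y).$$
The two polygons have the same displacement. The loss on an edge is nonnegative, so by (2.1) the loss of $x$ exceeds that of $\tilde x$ by at most $\sum_i\ell(J_i)\le D$. Hence
$$\max\{\ell(J_0),|\Delta(J_0)|^2\}\le2MD\le\frac{1+Y}{300\tau}\le\frac1{60}+\frac{\ell(J_0)}{300}.$$
Both assertions follow. $\square$

The remaining two lemmas serve the lower bound. Put
$$\chi(h)=\kappa(1-\cos h)+\sin h,\qquad[h]=\operatorname{dist}(h,2\pi\mathbb Z).$$
The function $\chi$ is negative just to the left of $0$. A positive combination of $O(L)$ of its dilates can make this defect exponentially small in $L$.

**Lemma 2.6.** *Let $\kappa>0$. Let $N\ge4$ and $L\ge2$ be integers with $\kappa(\log N-2)\ge41$, and put*
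$$W(h)=\sum_{i=0}^L\sum_{j=1}^{N^2}\frac{2^{-i}}j\,\chi(jN^ih).$$
*Then $W(h)\ge h$ for $0\le h\le\pi$, and $W(h)\ge[h]-20\cdot2^{-L}$ for all real $h$.*

*Proof.* We use the classical inequalities $0\le\sum_{j\le n}\sin(jv)/j\le3$ for $0\le v\le\pi$, the first of which is due to Fejér and Jackson; see [13, Chapter II]. By periodicity we may assume $|h|\le\pi$.

If $|h|\le\pi N^{-k}$, the sine terms of $W$ contribute in absolute value at most

$$\sum_{i\ge0}2^{-i}\min\{3,\pi N^{2+i-k}\}\le(24+4\pi)2^{-k}\le37\cdot2^{-k}. \tag{2.13}$$

Here we used the first bound in the minimum for $i\ge k-2$ and the second for $i<k-2$. All other terms of $W$ are nonnegative.

Suppose $\pi N^{-k-1}\le|h|\le\pi N^{-k}$ with $0\le k\le L$, and put $v=N^k|h|$. Sums of $\cos(jv)$ over consecutive $j$ are bounded in absolute value by $1/\sin(v/2)\le N$. Abel summation therefore gives
$$\sum_{N<j\le N^2}\frac{1-\cos(jv)}j\ge\log N-2.$$
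Hence $W(h)\ge(41-37)2^{-k}\ge|h|$.

Suppose now $|h|\le\pi N^{-L-1}$. Then (2.13) with $k=L+1$ gives
$$W(h)\ge-19\cdot2^{-L}\ge|h|-20\cdot2^{-L}.$$
If also $h\ge0$, the sine sum for each $i$ is nonnegative. The one for $i=0$ is at least $2N^2h/\pi\ge h$, because $N^2h\le\pi/2$. $\square$

The last lemma turns a polygon into an orbit by slowing time down. Durand-Cartagena and Lemenant [14] use this idea for smooth curves in the symmetric case.

**Lemma 2.7.** *Assume $\sum\rho_n=\infty$. Let $p_0,\dots,p_m,z\in\mathbb R^d$ satisfy*

$$\langle T(p_k-p_{k-1}),y-p_k\rangle>0\quad\text{for }1\le k\le m,\ y\in\{p_{k+1},\dots,p_m,z\}. \tag{2.14}$$

*Then there is a maximum $f$ of finitely many affine functions, minimized at $z$, such that the iterates (1.3) starting at $p_0$ satisfy, for some $n$,*
$$x_n=p_m,\qquad\theta_n(f(x_n)-f(z))\ge\langle T(p_{m-1}-p_m),p_m-z\rangle.$$

*Proof.* Divide an initial segment of the indices into $m$ consecutive blocks whose parameter sums $\lambda_1,\dots,\lambda_m$ satisfy $\lambda_{k+1}\ge A\lambda_k$. Here $A\ge1$ will be large. Put $G_k=T(p_{k-1}-p_k)$, which is nonzero by (2.14). Define
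$$E_m=\frac{\langle G_m,p_m-z\rangle}{\lambda_m},\qquad E_{k-1}=E_k+\frac{|p_k-p_{k-1}|^2}{\lambda_k},\qquad a_k(y)=E_k+\frac{\langle G_k,y-p_k\rangle}{\lambda_k},$$
and let $f=\max\{0,a_1,\dots,a_m\}$. Then $a_k(p_k)=E_k$, $a_k(p_{k-1})=E_{k-1}$ and $a_m(z)=0$.

In this proof $c,C>0$ depend only on $T$ and the given points. For $k<m$ we have $c/\lambda_{k+1}\le E_k\le C/\lambda_{k+1}$. If $A$ is large, then:

- for $k<m$ and $y\in\{p_{k+1},\dots,p_m,z\}$, (2.14) gives $a_k(y)\le C/\lambda_{k+1}-c/\lambda_k\le0$;
- for $j\le k-2$, we have $a_k(p_j)\le C/\lambda_k\le c/\lambda_{j+1}\le E_j$.

Thus $f(z)=0=\min f$ and $f(p_j)=E_j$ for all $j$. By convexity $f=a_k$ on $[p_{k-1},p_k]$, so $G_k/\lambda_k$ is a subgradient at every point of that segment.

Consequently (1.3) is solved by $x_n=x_{n-1}+(\rho_n/\lambda_k)(p_k-p_{k-1})$ for $n$ in the $k$th block. At the end of the last block, $x_n=p_m$ and $\theta_nf(x_n)\ge\lambda_mE_m$. $\square$

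## 3. Stability of the Auxiliary Principle

We begin with the upper bound, which needs no condition on the parameters.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $T$ satisfy (1.2), let $f$ be proper, convex and lower semicontinuous on $\mathbb R^d$, and let $z$ minimize $f$. Then for all $\rho_n>0$ the iterates (1.3) satisfy (1.4) with*
$$R=\Gamma=\exp\exp\big(C_0(1+\kappa^2)^2d^2\big).$$

*Proof.* Fix $n$, and let $x:[0,n]\to\mathbb R^d$ interpolate $x_0,\dots,x_n$ linearly. On $(k-1,k)$ we have
$$g=g_k:=T(x_{k-1}-x_k)\in\rho_k\partial f(x_k).$$
Since $\langle g_k,x_{k-1}-x_k\rangle\ge0$, the values $f(x_k)$ do not increase.

For $k-1<t\le s\le k$ we have $\langle g_k,x(s)-x(t)\rangle\le0$. Also $\langle g_k,y-x_k\rangle\le0$ whenever $f(y)\le f(x_k)$, which covers $y=z$ and $y=x(s)$ for $s\ge k$. So $x$ is a descent polygon and $z$ is admissible.

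Let $\Lambda\ge3\tau$ be the least number for which $x$ satisfies (2.10). It is finite because $\ell(J)\le n\tau(\operatorname{diam}x(J))^2$. With the choices (2.9), the number in (2.8) satisfies

$$m^*\le\exp(C_1\tau^4d^2)\log\Lambda. \tag{3.1}$$

Here $C_1$, and $C_2$ below, are absolute constants.

*Step 1: the loss.* Take $J=[a,b]\subset[0,n]$ on which $x$ is not constant. Translate and dilate so that $\operatorname{diam}x(J)=1$ and $x(J)\subset B$. This preserves (2.10).

Put $t_0=b$. Given $t_j$, let $K_j=\operatorname{co}x([t_j,b])$. If $x([a,t_j])\subset K_j^+$, put $t_{j+1}=a$ and stop. Otherwise let $t_{j+1}$ be the largest $t<t_j$ with $x(t)\notin\operatorname{int}K_j^+$.

In the second case $K_j\subset K_{j+1}\not\subset\operatorname{int}K_j^+$. By Lemma 2.4 the construction gives at most $m^*+1$ intervals. On $[t_{j+1},t_j]$ the polygon lies in $K_j^+$, and the points of $K_j$ are admissible. Its loss there is at most $1$ by Lemma 2.5. Thus (2.1) gives $\ell(J)\le(1+\tau)(m^*+1)$.

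Since $J$ was arbitrary,
$$\Lambda\le\max\{3\tau,(1+\tau)(m^*+1)\}.$$
Combining this with (3.1) and $\log\Lambda\le\sqrt\Lambda$, we obtain

$$\Lambda,\ m^*\le\exp(C_2\tau^4d^2). \tag{3.2}$$

*Step 2: the distance.* Translate and dilate so that $z=0$ and $|x_0|\le1$. Suppose that $\max|x|\ge2^m$ for an integer $m\ge1$. For $0\le j\le m$, let $s_j$ be the first time at which $|x|=2^j$, and put
$$H_j=\operatorname{co}\big(\{0\}\cup x([s_j,n])\big),\qquad D_j=B\cap2^{-j-1}H_j.$$
The sets $D_j$ decrease, because $0\in H_{j+1}\subset H_j$.

On $[s_j,s_{j+1}]$ the polygon $2^{-j-1}x$ lies in $D_j$, and its displacement has norm at least $1/2$. All points of $D_{j+1}\subset2^{-j-1}H_{j+1}$ are admissible for it. Lemma 2.5 shows that $D_j\not\subset D_{j+1}^+$, and Lemma 2.4 gives $m\le m^*$. Undoing the normalization,

$$\max|x-z|\le R_0|x_0-z|,\qquad R_0=2^{m^*+1}. \tag{3.3}$$

*Step 3: the values.* By the subgradient inequality and the monotonicity of $f(x_k)$,
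$$\theta_n(f(x_n)-f(z))\le\sum_{k=1}^n\langle g_k,x_k-z\rangle\le\int_0^n\langle g,x-z\rangle.$$
The integral equals $\ell([0,n])+\langle T(x_0-x_n),x_n-z\rangle$. By (2.10) and (3.3), it is at most $(4\Lambda+2\tau)R_0^2|x_0-z|^2$. Now apply (3.2). $\square$

For the lower bound we build a bounded curve that has the descent property and keeps rotating for a time $\exp(cd^2)$. One more coordinate converts this rotation into exponential growth.

**Theorem 3.2.** *For every $\kappa>0$ there are $c_\kappa>0$ and $d_\kappa$ with the following property. Let $d\ge d_\kappa$, and let $\rho_n>0$ satisfy $\sum\rho_n=\infty$. Then there are an operator $T$ as in (1.2), a maximum $f$ of finitely many affine functions on $\mathbb R^d$, a minimizer $z$, a point $x_0\ne z$ and an index $n$ such that the iterates (1.3) satisfy*

$$|x_n-z|>\exp\exp(c_\kappa d^2)\,|x_0-z|,\qquad f(x_n)-f(z)\ge\frac{|x_n-z|^2}{\theta_n}. \tag{3.4}$$

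*Together with Theorem 3.1, this proves (1.5).*

*Proof.* Fix $N$ as in Lemma 2.6, an integer $\Omega\ge8\tau/\kappa$, and $A=\tau\Omega+\kappa+1$. These numbers, and the constants $c,C>0$ below, depend only on $\kappa$. Let $L$ be a large integer.

We regard complex coordinate spaces as real spaces with $\langle a,b\rangle=\operatorname{Re}\sum\bar a_kb_k$. On them $T$ is multiplication by $1+i\kappa$.

*Step 1: a long separated path on a sphere.* Put
$$\beta=\big(84A\,2^{-L}/\kappa\big)^{1/2},\qquad q=\Big\lfloor\frac1{2\beta\sqrt L}\Big\rfloor,\qquad t_*=(q+1)^L-1.$$
For large $L$ we have $\beta\le1$ and $t_*\ge2^{L^2/3}$.

The grid $\beta\{0,\dots,q\}^L$ has a path along its edges that visits every vertex exactly once: run through the successive layers in alternating directions. Let $\psi:[0,t_*]\to\mathbb R^L$ follow this path, one edge per unit time. Then $|\psi|\le1/2$. If $s-t>2$, the points $\psi(s)$ and $\psi(t)$ lie on disjoint grid edges, so they are at least $\beta$ apart.

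The real unit vector $y=(\psi,\sqrt{1-|\psi|^2})\in\mathbb R^{L+1}$ therefore satisfies

$$|\dot y|\le2\beta,\qquad|y(s)-y(t)|\ge\beta\quad\text{if }s-t\ge\pi. \tag{3.5}$$

*Step 2: a rotating descent curve.* Write the function of Lemma 2.6 as $W(h)=\sum_\nu a_\nu\chi(\omega_\nu h)$. There are $(L+1)N^2$ terms, with $a_\nu>0$, $\sum a_\nu\le2N^2$ and $1\le\omega_\nu\le N^{L+2}$. Define $u=(w,v)$ by
$$w(t)=\Big(\sqrt{Aa_\nu/\omega_\nu}\;e^{i\omega_\nu t}\Big)_\nu,\qquad v(t)=\Omega^{-1/2}e^{i\Omega t}y(t).$$
The norm $|u(t)|$ is constant, and

$$|u(t)|\le C,\qquad|u(s)-u(t)|\le CN^L\min\{1,|s-t|\}. \tag{3.6}$$

Let $h=s-t\ge0$, with $t$ not an integer. Direct calculation gives
$$\langle T\dot w(t),w(s)\rangle=AW(h)-\kappa A\sum_\nu a_\nu,$$
$$\langle T\dot v(t),v(s)\rangle=(\chi(\Omega h)-\kappa)\langle y(t),y(s)\rangle+\Omega^{-1}\chi'(\Omega h)\langle\dot y(t),y(s)\rangle.$$
Since $\langle\dot y,y\rangle=0$, the case $s=t$ shows that

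$$\langle T\dot u,u\rangle=-b,\qquad b=\kappa\Big(1+A\sum_\nu a_\nu\Big). \tag{3.7}$$

Put $\eta=|y(s)-y(t)|$. We have $1-\langle y(t),y(s)\rangle=\eta^2/2$ and $|\langle\dot y(t),y(s)\rangle|\le2\beta\eta$. Also $|\chi'|\le\tau$ and $|\chi(\Omega h)|\le\tau\Omega[h]$. Hence
$$\langle T\dot u(t),u(s)-u(t)\rangle\ge AW(h)-\tau\Omega[h]+\frac\kappa2\eta^2-\frac\kappa4\beta\eta.$$

If $h\le\pi$, then $W(h)\ge h$ and $\eta\le2\beta h$, so the right side is at least $h$. If $h\ge\pi$, then $\eta\ge\beta$, and by Lemma 2.6 the right side is at least
$$-20A\,2^{-L}+\kappa\beta^2/4=A\,2^{-L}.$$
In both cases

$$\langle T\dot u(t),u(s)-u(t)\rangle\ge2^{-L}\min\{1,s-t\}. \tag{3.8}$$

*Step 3: exponential growth.* By (3.6) and (3.8), we can choose $\alpha=c(2N)^{-L}$ so that

$$\langle T(\dot u(t)+\alpha u(t)),u(s)-u(t)\rangle\ge2^{-L-1}\min\{1,s-t\}. \tag{3.9}$$

For large $L$ we have $\alpha|u|^2<b$. Choose $H>0$ with $\alpha(|u|^2+H^2)=b$. Add one real coordinate, on which $T$ is the identity, and put
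$$U(t)=(u(t),H),\qquad\xi(t)=e^{\alpha t}U(t),\qquad z=U(t_*).$$
By (3.7) and the choice of $H$, we have $\langle T\dot\xi(t),U(t)\rangle=0$. Therefore, for $t\le s$,

$$\begin{aligned}\langle T\dot\xi(t),\xi(s)-\xi(t)\rangle&=e^{\alpha s}\langle T\dot\xi(t),U(s)-U(t)\rangle\\&\ge2^{-L-1}\min\{1,s-t\}\ \ge\ 2^{-L-1}(s-t)/t_*.\end{aligned} \tag{3.10}$$

In the same way, for $t\le t_*-1$,

$$\langle T\dot\xi(t),z-\xi(t)\rangle=\langle T\dot\xi(t),U(t_*)-U(t)\rangle\ge2^{-L-1}. \tag{3.11}$$

*Step 4: discretization.* The curve $\xi$ is Lipschitz, and it is $C^1$ on each closed interval between consecutive integers. By continuity, (3.10) and (3.11) also hold for left derivatives at the integers.

Take a partition $0=s_0<\dots<s_{m-1}=t_*-1$ containing all the integers of that interval, and put $p_k=\xi(s_k)$. As the mesh tends to zero, the difference between $(p_k-p_{k-1})/(s_k-s_{k-1})$ and the left derivative at $s_k$ tends to zero uniformly in $k$. Replacing the derivative by this quotient changes the left side of (3.10) by $o(1)(s-s_k)$, and that of (3.11) by $o(1)$. So, for a fine partition, the points $p_0,\dots,p_{m-1},z$ satisfy (2.14).

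Append $p_m=(p_{m-1}+z)/2$. For $k<m$, the new inequality in (2.14) follows by averaging. For $k=m$, its left side is $|p_m-z|^2$.

We have $p_0\ne z$ by (3.5), and $|p_0-z|\le2|U|$. Also $|p_m-z|\ge\frac12(e^{\alpha(t_*-1)}-1)|U|$. Hence, for large $L$,
$$\frac{|p_m-z|}{|p_0-z|}\ge\frac{e^{\alpha(t_*-1)}-1}4>\exp\big(2^{L^2/4}\big).$$
Lemma 2.7 now gives $f$ and $n$ with $x_0=p_0$, $x_n=p_m$ and $\theta_n(f(x_n)-f(z))\ge|x_n-z|^2$.

The construction uses $2(L+1)(N^2+1)+1$ real dimensions. Given a large $d$, take the largest $L$ for which this number is at most $d$, and let $T$ be the identity on the unused coordinates. Then $L\ge cd$, and (3.4) follows. $\square$

**Corollary 3.3.** *Let $\kappa>0$ and $d\ge d_\kappa$, and let $(\rho_n)$ be positive and increase to infinity. There are data on $X_1=X_2=\mathbb R^d$ that satisfy all hypotheses of [2, Theorem 3.5], with auxiliary operators of the form (1.2), and have the following property. The system has a unique solution $(z,z)$, and for some starting point with $x_1^0\ne z$, Algorithm 3.4 of [2] gives*
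$$\sup_n|x_1^n-z|>\exp\exp(c_\kappa d^2)\,|x_1^0-z|.$$

*Proof.* Take $T,f,z,x_0,n$ from Theorem 3.2. In the notation of [2], set
$$K_i=\mathbb R^d,\quad T_i=T^*,\quad F_i(x,y)=\sigma\langle x-z,y-x\rangle,\quad\varphi_i(x,y)=f(y),\quad\eta_i(y,x)=y-x.$$
Let $N_i\equiv0$, $w_i=0$ and $R_i\equiv A_i\equiv\{0\}$.

Then $F_i$ is continuous, affine in $y$ and $\sigma$-strongly monotone. The function $\varphi_i$ is continuous, skew-symmetric and convex in each argument. The constant maps admit arbitrarily small Lipschitz constants, so condition $(C_1)$ of [2] holds. Each component of a solution is the unique minimizer $z$ of $f+\frac\sigma2|\cdot-z|^2$.

Starting from $x_0$, each component of the algorithm satisfies
$$T(x_{k-1}^\sigma-x_k^\sigma)\in\rho_k\big(\partial f(x_k^\sigma)+\sigma(x_k^\sigma-z)\big).$$
Compare this with (1.3) and use the monotonicity of $\partial f$. We get
$$|x_k^\sigma-x_k|\le\tau|x_{k-1}^\sigma-x_{k-1}|+\rho_k\sigma|x_k-z|.$$
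Thus $x_n^\sigma\to x_n$ as $\sigma\to0$, and the strict inequality in (3.4) persists for small $\sigma>0$. $\square$

## 4. Commentaries

1. Corollary 3.3 limits any quantitative improvement of [2, Theorem 3.5]. Suppose a bound on $|x_1^n-z|/|x_1^0-z|$ depends only on the dimension, the asymmetry and the parameter sequence. Then for large $d$ it must be at least $\exp\exp(c_\kappa d^2)$, however fast the parameters grow. For convex minimization, Theorem 3.1 gives a bound of that form without strong monotonicity. We do not claim this upper bound for general monotone bifunctions or for coupled systems.

2. The exponent $d^2$ has the same origin in both proofs. In $d$ dimensions, a closed curve can satisfy the descent inequality up to an error that is exponentially small in $d$ relative to its loss (Lemma 2.6), and no smaller (Lemma 2.3). At that resolution a $d$-dimensional body has $\exp(\Theta(d^2))$ distinguishable positions. This count governs how many times the distance to a minimizer can double.

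3. The curve $u$ in the proof of Theorem 3.2 lies in a ball whose radius depends only on $\kappa$, and its length is at least $\exp(cd^2)$. In the symmetric case, Manselli and Pucci [6] bound the length of a steepest descent curve by $\exp(O(d\log d))$ times its diameter. No bound of that order survives a fixed positive asymmetry.

4. The results concern the worst case over arbitrarily many iterations. Each step satisfies $|x_n-z|\le\tau|x_{n-1}-z|$, so the growth in (3.4) takes at least $\exp(c_\kappa d^2)/\log\tau$ steps. The dependence of $c_\kappa$ and $C_\kappa$ on $\kappa$ has not been optimized, and its true order remains open.
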